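# A Short Proof of Faster Rates for Precision Matrix Estimation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main results of Wang, Ren and Gu (2016) on node-wise regression with a nonconvex penalty, in corrected form. We assume that the covariance matrix has eigenvalues bounded above and below, that the penalty is not too concave, and that $n$ exceeds a constant multiple of $\log d$. If the precision matrix has at most $s$ nonzero entries per column and these are sufficiently large, the estimator has the oracle property and spectral norm error $O(s/\sqrt n+\sqrt{\log d/n})$. The rate for entries of arbitrary magnitude follows from the same argument. The proof consists of three elementary lemmas. The corrections change the magnitude threshold by at most a constant factor and add a tie-breaking rule for support recovery. Counterexamples show that the printed statements fail without them.

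## 1 INTRODUCTION

A Gaussian vector $\boldsymbol X\sim N_d(0,\Sigma^*)$ has a conditional independence graph whose edges are the nonzero off-diagonal entries of the precision matrix $\Theta^*=\Sigma^{*-1}$. A basic problem in high dimensional statistics is to estimate $\Theta^*$ from $n$ observations when each column has at most $s$ nonzero entries.

Many methods work one column at a time. Meinshausen and Bühlmann [8] recovered the graph by Lasso regressions. Yuan [16] and Cai et al. [1] used linear programs and obtained spectral norm error $O(s\sqrt{\log d/n})$. Wang, Ren and Gu [13] used nonconvex penalties such as SCAD [3] and MCP [17] in the regressions. Their Theorem 4.4 asserts the oracle property and the rate $O(s/\sqrt n+\sqrt{\log d/n})$ when all nonzero entries are large. Their Theorem 4.5 interpolates between the two rates.

In this paper, we prove both rates and the oracle property for their estimator and their whole class of penalties. Apart from Gaussian concentration, the proof uses two observations.

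- **Regression.** Comparing a global minimizer with the zero vector bounds its size. Comparing it with a reference vector then bounds its error. The true vector as reference gives the rates, and the oracle vector gives the oracle property.
- **Symmetrization.** The final spectral norm error is controlled by the squared column errors summed over a single neighborhood. This sum involves only $s^2$ noise variables, so for large entries it is of order $(s^2+\log d)/n$.

The theorems of [13] are false as printed, and we make three corrections. They concern the scaling of the magnitude threshold, its additive margin, and the choice among tied minimizers. We also assume $n\gtrsim\log d$, whereas [13] states no sample size condition. Outside this range the asserted bounds do not tend to zero. We impose no further relation between $n$ and $s$.

Sections 2 and 3 fix notation and describe the estimator. Section 4 states the results and compares them with earlier work, and Section 5 concludes. Appendix A contains the complete proof. Appendix B contains the counterexamples and is not used in the proof.

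## 2 NOTATION AND BACKGROUND

### 2.1 Notation

For a matrix $Y$, we write $Y_{*j}$ for its $j$th column and $|Y|$ for its entrywise absolute value. The spectral and Frobenius norms are $\|Y\|_2$ and $\|Y\|_F$, and $\|Y\|_1=\max_j\|Y_{*j}\|_1$. Symmetric matrices satisfy $\|Y\|_2\le\|Y\|_1$. A set in a subscript denotes restriction to that set, and $\mathcal S^d_{++}$ is the set of symmetric positive definite matrices. Throughout, $d\ge2$ and

$$S_j=\{i:\Theta^*_{ij}\ne0\},\qquad s=\max_j|S_j|,\qquad \mu=\lambda_{\min}(\Sigma^*),\qquad \eta=\sqrt{\log d/n}.$$

Note that $j\in S_j$, and that $i\in S_j$ if and only if $j\in S_i$.

### 2.2 Nonconvex Penalty Functions

The penalty on each coordinate is $g_\lambda(t)=\lambda|t|+h_\lambda(t)$, where $h_\lambda$ is concave and differentiable. An example is MCP with parameter $b>0$:

$$g_\lambda(t)=\int_0^{|t|}(\lambda-z/b)_+\,dz.$$

## 3 NEIGHBORHOOD SELECTION WITH NONCONVEX PENALTIES

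### 3.1 Properties of Gaussian Graphical Models

Let $\mathbf X\in\mathbb R^{n\times d}$ have independent $N_d(0,\Sigma^*)$ rows. Put $\widehat\Sigma=\mathbf X^\top\mathbf X/n$ and $Q(\mathbf v)=\mathbf v^\top\widehat\Sigma\mathbf v$. Define

$$\sigma_j^2=1/\Theta^*_{jj},\qquad \mathbf u_j^*=\sigma_j^2\,\Theta^*_{*j}.$$

Then $\Sigma^*\mathbf u_j^*=\sigma_j^2\mathbf e_j$. Hence $\mathbf X\mathbf u^*_j\sim N(0,\sigma_j^2I)$, and this vector is independent of the columns of $\mathbf X$ other than the $j$th.

Let $U$ have columns $\mathbf u_j^*$, and define the noise matrix $W=(\widehat\Sigma-\Sigma^*)U$. We have

$$(\widehat\Sigma\mathbf u_j^*)_i=W_{ij}\quad(i\ne j),\qquad Q(\mathbf u_j^*)-\sigma_j^2=\mathbf u_j^{*\top}W_{*j}.\tag{3.1}$$

### 3.2 The Estimator

We encode a regression vector $\boldsymbol\beta$ for node $j$ as $\mathbf u\in\mathbb R^d$, with $u_j=1$ and remaining coordinates $-\boldsymbol\beta$. With $g(t)=g_\lambda(-t)$, the estimator of [13] takes the following form.

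1. Estimation: for each $j$, take a global minimizer and rescale it,
$$\widehat{\mathbf u}_j\in\operatorname*{argmin}_{u_j=1}\Big\{F_j(\mathbf u):=\tfrac12Q(\mathbf u)+\sum_{i\ne j}g(u_i)\Big\},\qquad \widehat\Theta^1_{*j}=\frac{\widehat{\mathbf u}_j}{Q(\widehat{\mathbf u}_j)}.\tag{3.2}$$
2. Symmetrization:
$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathcal S^d_{++}}\|\Theta-\widehat\Theta^1\|_1.\tag{3.3}$$

Problem (3.3) can have many minimizers. We call one *clipped* if each entry $\widehat\Theta_{ij}$ lies between $\widehat\Theta^1_{ij}$ and $\widehat\Theta^1_{ji}$. Our error bounds hold for all minimizers. They also hold, with $\varepsilon$ added, for matrices within $\varepsilon$ of the infimum, which covers the case in which it is not attained.

## 4 THEORETICAL RESULTS

### 4.1 Assumptions

The following two assumptions are those of [13].

**Assumption 4.1.** There are $\nu,\zeta_->0$ such that:

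(a) $g_\lambda'(t)=0$ whenever $|t|\ge\nu$;

(b) $h'_\lambda$ is nonincreasing and $\zeta_-$-Lipschitz;

(c) $h_\lambda(0)=h_\lambda'(0)=0$;

(d) $|h_\lambda'|\le\lambda$.

These conditions are invariant under $t\mapsto-t$, so they apply to $g$. For MCP, $\nu=b\lambda$ and $\zeta_-=1/b$.

**Assumption 4.2.** The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$.

We take

$$\lambda=A\sqrt{\log d/n},\qquad n\ge A^2\log d,\qquad \zeta_-\le\mu/4,\tag{4.1}$$

where $A$ is any number above a threshold $A_0(\kappa)$. In particular $\lambda\le1$. The last condition includes the ranges $\zeta_-\le\mu/64$ and $\zeta_-\le\mu/128$ of [13]. The letter $C$ denotes constants that depend only on $\kappa$, and never on $A$.

**Definition 4.3 (Oracle Estimator).** Let $\mathbf u_j^O$ minimize $Q$ among vectors supported on $S_j$ with $u_j=1$. The matrices $\widehat\Theta_O^1$ and $\widehat\Theta_O$ are obtained from (3.2) and (3.3) with $\mathbf u_j^O$ in place of $\widehat{\mathbf u}_j$.

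### 4.2 Main Theory

The first theorem treats the case in which every edge is strong.

**Theorem 4.4 (Large Entry Magnitude).** Suppose that Assumptions 4.1 and 4.2 and condition (4.1) hold, and that $\|\Theta^*\|_1\le M$. Suppose also that every nonzero off-diagonal entry satisfies

$$|\Theta^*_{ij}|\ge\nu\,\Theta^*_{jj}+B\sqrt{\log d/n},\tag{4.2}$$

where $B=B(\kappa,M)$ is a sufficiently large constant. Then, with probability at least $1-8/d$:

1. $\widehat\Theta^1=\widehat\Theta^1_O$, so $\widehat\Theta=\widehat\Theta_O$ under any common tie-breaking rule. Clipped minimizers exist. Each of them, and $\widehat\Theta^1$ itself, has the same support as $\Theta^*$.
2. Every minimizer in (3.3) satisfies
$$\|\widehat\Theta-\Theta^*\|_2\le C\frac{s}{\sqrt n}+C\sqrt{\frac{\log d}{n}}.$$

Part 2 remains true with $B=0$.

For the general case, define

$$s_1=\min_j\big|\{i:|\Theta_{ij}^*|\ge\nu\Theta^*_{jj}\}\big|,\qquad s_2=s-s_1.$$

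**Theorem 4.5 (Arbitrary Entry Magnitude).** Suppose that Assumptions 4.1 and 4.2 and condition (4.1) hold. With probability at least $1-6/d$, every minimizer in (3.3) satisfies

$$\|\widehat\Theta-\Theta^*\|_2\le C\sqrt{\frac{ss_1}{n}}+CA\sqrt{\frac{ss_2\log d}{n}}+C\sqrt{\frac{\log d}{n}}.$$

In place of (4.2), the source prints $|\Theta_{ij}^*|\ge\nu/\lambda_{\max}(\Sigma^*)+C\sqrt{\log s/n}$. It also defines $s_1$ by the threshold $\nu/\lambda_{\max}(\Sigma^*)$, and asserts support recovery without a tie-breaking rule. Appendix B shows the following.

- With the threshold $\nu/\lambda_{\max}(\Sigma^*)$, both rates can fail. The threshold $\nu/\lambda_{\min}(\Sigma^*)$ is valid, since $\Theta^*_{jj}\le1/\mu$.
- With the margin $\sqrt{\log s/n}$, equality with the oracle can fail.
- An arbitrary minimizer of (3.3) can have the wrong support.

Since $\nu\ge\lambda/\kappa$, the threshold in (4.2) is at most a constant multiple of the printed one. For MCP and SCAD with fixed shape parameter, it suffices that the nonzero entries exceed a large constant times $\sqrt{\log d/n}$. This is also how [13] interprets its condition.

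### 4.3 Comparisons with Existing Analyses

The proceedings article [13] contains no proofs, and we have not seen a supplement to it. We therefore compare with the closest published arguments that we know.

First, consider a single regression. Wang, Liu and Zhang [14] obtained an error bound separating large and small coefficients, together with support recovery, by tracking the sparsity of a path-following algorithm. Zhang and Zhang [18] treated global minimizers by proving sparsity and then uniqueness among sparse local solutions. Loh and Wainwright [6, 7] used weak convexity, an added $\ell_1$ constraint and a primal-dual witness. Feng and Zhang [4] obtained selection consistency for a class of local solutions as the zero-residual case of an error bound.

Our Lemma A.2 borrows weak convexity from [6, 14] and the zero-residual idea from [4]. It is short because the comparison with the zero regression vector supplies the $\ell_1$ bound that [6] imposes as a constraint. We then need no first-order conditions for the penalized problem, no witness, no solution path and no bound on the number of selected variables. The cited works also cover local solutions, which we do not.

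Second, consider the passage from columns to the matrix. The standard argument [11, 16] is $\|\widehat\Theta-\Theta^*\|_2\le2\|\widehat\Theta^1-\Theta^*\|_1$. Combined with a uniform column error of $\sqrt{(s+\log d)/n}$, it gives $(s+\sqrt{s\log d})/\sqrt n$. This misses the claimed rate when $1\ll s\ll\log d$. Lemma A.3 closes the gap with Cauchy–Schwarz and a weighted form of the vertex ordering behind Wilf's coloring bound [15]. We do not know of an earlier use of that ordering for this purpose. Sun et al. [10] obtained a similar rate for a different, likelihood-based estimator, assuming $n\gtrsim(\#\text{edges}+s^2)\log d$.

Finally, the probabilistic tools are standard. Inequality (A.3) is of the type proved by Raskutti et al. [9]. We derive it by the usual method of nets and sorted blocks [2, 5, 12].

## 5 CONCLUSIONS

After the corrections in Section 4.2, and for $n\gtrsim\log d$, both main theorems of [13] follow from Gaussian tail bounds, two comparisons of objective values and one ordering of the vertices. The constants in the rates do not depend on $\|\Theta^*\|_1$. The results concern global minimizers of (3.2), and we make no claim about computing them.

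## References

[1] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 106, 2011.

[2] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[3] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96, 2001.

[4] L. Feng and C.-H. Zhang. Sorted concave penalized regression. arXiv:1712.09941, 2017.

[5] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.*, 40, 2012.

[6] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.*, 16, 2015.

[7] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.*, 45, 2017.

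[8] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 34, 2006.

[9] G. Raskutti, M. J. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11, 2010.

[10] Q. Sun, K. M. Tan, H. Liu and T. Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158, 2017.

[11] T. Sun and C.-H. Zhang. Sparse matrix inversion with scaled Lasso. *J. Mach. Learn. Res.*, 14, 2013.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] L. Wang, X. Ren and Q. Gu. Precision matrix estimation in high dimensional Gaussian graphical models with faster rates. *AISTATS*, PMLR 51:177–185, 2016.

[14] Z. Wang, H. Liu and T. Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.*, 42, 2014.

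[15] H. S. Wilf. The eigenvalues of a graph and its chromatic number. *J. London Math. Soc.*, 42, 1967.

[16] M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.*, 11, 2010.

[17] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 38, 2010.

[18] C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.*, 27, 2012.

## A PROOF OF THE MAIN THEORY

We first record some consequences of the assumptions. Since $\|\Theta^*_{*j}\|_2^2\le\kappa\Theta^*_{jj}$ and $\Theta^*_{jj}\ge1/\kappa$, we have $\|\mathbf u_j^*\|_2\le\kappa$. Also $\|U\|_2\le\kappa^2$.

For $t\ne0$, Assumption 4.1 gives $(\lambda-\zeta_-|t|)_+\le\operatorname{sign}(t)g'(t)\le\lambda$. As $\zeta_-\le\kappa$, it follows that

$$\nu\ge\lambda/\kappa,\qquad g(t)\ge\tfrac\lambda2\min(|t|,\lambda/\kappa).\tag{A.1}$$

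Moreover, $g$ is $\lambda$-Lipschitz and $g(t)+\zeta_-t^2/2$ is convex, so

$$g(a+t)-g(a)+\frac{\zeta_-}{2}t^2\ \ge\ \begin{cases}\lambda|t|&\text{if }a=0,\\ 0&\text{if }|a|\ge\nu,\\ -\lambda|t|&\text{for every }a.\end{cases}\tag{A.2}$$

### A.1 Concentration

**Lemma A.1.** There is an event $\mathcal E$ of probability at least $1-6/d$ on which $\max_j\widehat\Sigma_{jj}\le2\kappa$ and

$$Q(\mathbf v)\ge\tfrac\mu2\|\mathbf v\|_2^2-C\eta^2\|\mathbf v\|_1^2\quad\text{for all }\mathbf v,\tag{A.3}$$

$$\|W_T\|_F^2\le C(|T|+\log d)/n.\tag{A.4}$$

Here $T$ ranges over single entries, the sets $T_j=S_j\times\{j\}$, and the sets $\bigcup_{j\in S_i}T_j$.

*Proof.* Put $D=\widehat\Sigma-\Sigma^*$, and fix a matrix $Y$ with $\|Y\|_F\le1$. Diagonalizing the symmetric part of $\Sigma^{*1/2}Y\Sigma^{*1/2}$ gives

$$\langle Y,D\rangle=\frac1n\sum_{l\le n}\sum_{i\le d}a_i(z_{li}^2-1),$$

with independent standard normal $z_{li}$ and $\|\mathbf a\|_2\le\kappa$. For $|x|\le1/4$ we have $\mathbb Ee^{x(z^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$. So for $0<t\le n$ and $\theta=\pm\sqrt{nt}/(4\kappa)$, we get $\mathbb Ee^{\theta\langle Y,D\rangle}\le e^{t/8}$. By Markov's inequality,

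$$\mathbb P\big(|\langle Y,D\rangle|>32\kappa\sqrt{t/n}\big)\le2e^{-7t}.\tag{A.5}$$

We use the following facts about nets [12, Chapter 4]. The unit sphere of $\mathbb R^k$ has a $\delta$-net of size at most $(1+2/\delta)^k$. The norm of a linear form is at most twice its maximum on a $1/2$-net. The norm of a bilinear form is at most twice its maximum on a pair of $1/4$-nets.

For (A.3), take $t=n/(256\kappa^2)^2$ and $k=\lfloor t/(2\log d)\rfloor$. By (4.1), $k\ge1$ and $1/k\le C\eta^2$. Take a $1/4$-net on each support of size $\min(k,d)$, and apply (A.5) to $Y=\mathbf p\mathbf q^\top$ for all pairs of net points. There are at most $(9d)^{2k}\le e^{5t}$ pairs. Thus, except with probability $2e^{-2t}\le2/d$,

$$|\mathbf p^\top D\mathbf q|\le\tfrac1{4\kappa}\|\mathbf p\|_2\|\mathbf q\|_2\quad\text{for all $k$-sparse }\mathbf p,\mathbf q.$$

In particular $\widehat\Sigma_{jj}\le2\kappa$. Split any $\mathbf v$ into blocks of $k$ coordinates in decreasing order of magnitude. Each block after the first has $\ell_2$ norm at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. Hence $|\mathbf v^\top D\mathbf v|\le\frac\mu4(\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt k)^2$, which gives (A.3).

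For (A.4), take $t=\lceil\log d\rceil$. We have $\langle Y,W\rangle=\langle YU^\top,D\rangle$ and $\|YU^\top\|_F\le\kappa^2\|Y\|_F$. If $|T|\le t$, then (A.5) and a $1/2$-net give $\|W_T\|_F^2\le Ct/n$, except with probability $2\cdot5^te^{-7t}\le2d^{-5}$. Split a general $T$ into $\lceil|T|/t\rceil\le d^2$ such pieces and add the bounds. There are at most $2d^2$ sets $T$, so the failure probability is at most $4/d$. ∎

Since $\eta=\lambda/A$ and $A$ is large, (A.3) implies

$$Q(\mathbf v)\ge\tfrac\mu4\|\mathbf v\|_2^2\quad\text{whenever}\quad\lambda\|\mathbf v\|_1\le4\kappa^2\|\mathbf v\|_2.\tag{A.6}$$

### A.2 One Regression

**Lemma A.2.** On $\mathcal E$, for each $j$, minimizers in (3.2) exist, and every minimizer $\widehat{\mathbf u}$ has the following properties.

(a) $\mu/4\le Q(\widehat{\mathbf u})\le2\kappa$ and $\|\widehat{\mathbf u}\|_2+\lambda\|\widehat{\mathbf u}\|_1\le C$.

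(b) Let $\mathbf u$ have support $S$, with $u_j=1$, $\|\mathbf u\|_2\le3\kappa$ and $|(\widehat\Sigma\mathbf u)_i|\le\lambda/2$ for $i\notin S$. Let $m$ be the number of $i\in S\setminus\{j\}$ with $|u_i|<\nu$, and put

$$r=\|(\widehat\Sigma\mathbf u)_{S\setminus\{j\}}\|_2+\lambda\sqrt m.$$

Then $\Delta=\widehat{\mathbf u}-\mathbf u$ satisfies $\;Q(\Delta)+\|\Delta\|_2^2+\lambda\|\Delta_{S^c}\|_1\le Cr^2$.

*Proof.* (a) Consider any $\mathbf v$ with $v_j=1$ and $F_j(\mathbf v)\le F_j(\mathbf e_j)\le\kappa$. Then $Q(\mathbf v)\le2\kappa$, and the penalty is at most $\kappa$. By (A.1), at most $2\kappa^2/\lambda^2$ coordinates $i\ne j$ exceed $\lambda/\kappa$ in magnitude. The remaining coordinates $i\neq j$ have $\ell_1$ norm at most $2\kappa/\lambda$. Since $\lambda\le1\le\|\mathbf v\|_2$, Cauchy–Schwarz gives

$$\lambda\|\mathbf v\|_1\le2\kappa+\sqrt{2\kappa^2+1}\,\|\mathbf v\|_2\le4\kappa\|\mathbf v\|_2.$$

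By (A.6), $\frac\mu4\|\mathbf v\|_2^2\le Q(\mathbf v)\le2\kappa$. So this sublevel set is compact, minimizers exist, and (a) holds.

(b) Put $x=\|\Delta\|_2$ and $y=\lambda\|\Delta_{S^c}\|_1$. Both are at most $C$ by (a), as $\Delta_{S^c}=\widehat{\mathbf u}_{S^c}$. Minimality gives

$$0\ge\tfrac12Q(\Delta)+\Delta^\top\widehat\Sigma\mathbf u+\sum_{i\ne j}\big[g(u_i+\Delta_i)-g(u_i)\big].$$

Since $\Delta_j=0$, the middle term is at least $-\|(\widehat\Sigma\mathbf u)_{S\setminus\{j\}}\|_2\,x-y/2$. By (A.2), the sum is at least $y-\lambda\sqrt m\,x-\zeta_-x^2/2$. Therefore

$$Q(\Delta)+y\le2rx+\tfrac\mu4x^2.\tag{A.7}$$

Next, $|S|\le1+m+\|\mathbf u\|_2^2/\nu^2$, so $\lambda^2|S|\le C+r^2$ by (A.1). Using $x,y\le C$, we obtain

$$\lambda^2\|\Delta\|_1^2\le2\lambda^2|S|x^2+2y^2\le C(x^2+r^2+y).$$

Thus (A.3) yields $Q(\Delta)\ge\frac\mu2x^2-CA^{-2}(x^2+r^2+y)$. For large $A$, inserting this in (A.7) gives

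$$\tfrac\mu8x^2+\tfrac12y\le2rx+r^2.$$

Hence $x\le Cr$ and $y\le Cr^2$. Then (A.7) gives $Q(\Delta)\le Cr^2$. ∎

### A.3 Symmetrization

**Lemma A.3.** Write $\widehat\Theta^1-\Theta^*=E+R$, where $E$ is the part on the support of $\Theta^*$. Put

$$\rho^2=\max_i\sum_{j\in S_i}\|E_{*j}\|_2^2.$$

Then $\big\||E|\big\|_2\le\rho$, and every minimizer in (3.3) satisfies $\|\widehat\Theta-\Theta^*\|_2\le12\rho+2\|R\|_1$.

*Proof.* For any $\mathbf v$, Cauchy–Schwarz in each column gives

$$\big\||E|^\top\mathbf v\big\|_2^2\le\sum_j\|E_{*j}\|_2^2\sum_{i\in S_j}v_i^2=\sum_iv_i^2\sum_{j\in S_i}\|E_{*j}\|_2^2\le\rho^2\|\mathbf v\|_2^2.$$

This is the first claim. It shows that $G=|E|+|E|^\top$ has $\|G\|_2\le2\rho$.

Every principal submatrix of $G$ has average column sum at most $2\rho$, since this average is its Rayleigh quotient at the all-ones vector. Repeatedly delete an index with the smallest remaining column sum, and number the indices in order of deletion. Then $\sum_{i\ge j}G_{ij}\le2\rho$ for every $j$.

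Let $H$ be the symmetric matrix that agrees with $E$ on and above the diagonal. Since $|H|\le G$ entrywise, $\|H\|_2\le2\rho$. By the choice of ordering,

$$\|H-E\|_1=\max_j\sum_{i>j}|E_{ji}-E_{ij}|\le2\rho.$$

So $\Gamma=\Theta^*+H+2\rho I$ belongs to $\mathcal S^d_{++}$ and satisfies

$$\|\Gamma-\Theta^*\|_2\le4\rho,\qquad\|\Gamma-\widehat\Theta^1\|_1\le4\rho+\|R\|_1.$$

By symmetry and minimality, $\|\widehat\Theta-\Gamma\|_2\le\|\widehat\Theta-\Gamma\|_1\le2\|\Gamma-\widehat\Theta^1\|_1$. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 4.5 and of Theorem 4.4, Part 2

Work on $\mathcal E$. Let $m_j$ be the number of $i\ne j$ with $0<|\Theta^*_{ij}|<\nu\Theta^*_{jj}$. Put $\bar m=\max_jm_j$ and $r_j=\|W_{T_j}\|_F+\lambda\sqrt{m_j}$.

By (A.4), $|W_{ij}|\le C\eta\le\lambda/2$ for all $i,j$. In view of (3.1), Lemma A.2(b) applies to $\mathbf u=\mathbf u_j^*$ with $r\le r_j$. Write $\Delta=\widehat{\mathbf u}_j-\mathbf u_j^*$ and $\widehat\sigma_j^2=Q(\widehat{\mathbf u}_j)$. The triangle inequality for $\sqrt Q$ and (3.1) give

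$$|\widehat\sigma_j-\sigma_j|\le\sqrt{Q(\Delta)}+|Q(\mathbf u_j^*)-\sigma_j^2|/\sigma_j\le Cr_j.$$

Both $\widehat\sigma_j^2$ and $\sigma_j^2$ lie in $[1/(4\kappa),2\kappa]$. The $j$th column of $\widehat\Theta^1-\Theta^*$ is $\widehat\sigma_j^{-2}\Delta+(\widehat\sigma_j^{-2}-\sigma_j^{-2})\mathbf u_j^*$. Hence

$$\|E_{*j}\|_2\le Cr_j,\qquad\|R_{*j}\|_1\le Cr_j^2/\lambda.\tag{A.8}$$

The sets $T_j$ are disjoint and have at most $s$ elements each. So (A.4) yields

$$\rho^2\le C\Big(\frac{s^2+\log d}{n}+\lambda^2s\bar m\Big),\qquad\|R\|_1\le C\Big(\frac{s+\log d}{n\lambda}+\lambda\bar m\Big).\tag{A.9}$$

Since $n\lambda\ge\sqrt{n\log d}$ and $\bar m\le s$, Lemma A.3 gives

$$\|\widehat\Theta-\Theta^*\|_2\le C\big(s/\sqrt n+\eta+\lambda\sqrt{s\bar m}\big).$$

Under (4.2), even with $B=0$, we have $\bar m=0$. This proves part 2 of Theorem 4.4. In general $\bar m\le s_2$ and $s\le\sqrt{ss_1}+\sqrt{ss_2}$, which proves Theorem 4.5. ∎

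### A.5 Proof of Theorem 4.4, Part 1

Fix $j$ and put $J=S_j\setminus\{j\}$. For $B\ge5\kappa^2$, condition (4.2) shows that the coordinates of $\mathbf u_j^*$ in $J$ have magnitude at least $\nu+5\kappa\eta$. Hence $|J|\nu^2\le\kappa^2$ and $\lambda^2|S_j|\le1+\kappa^4$. On $\mathcal E$, (A.6) therefore applies to every vector supported on $S_j$. It gives $\|\mathbf u_j^O\|_2\le3\kappa$, because $Q(\mathbf u_j^O)\le Q(\mathbf e_j)\le2\kappa$. On $\mathcal E$ we also have

$$\widehat\Sigma_{JJ}\succeq\tfrac\mu4I,\qquad\max_{i\ne j}\widehat\Sigma_{ii}\le2\kappa.\tag{A.10}$$

Condition on the columns of $\mathbf X$ other than the $j$th. They determine whether (A.10) holds, and are independent of $\boldsymbol\epsilon=\mathbf X\mathbf u_j^*$. Suppose (A.10) holds, and let $P$ be the orthogonal projection onto the span of the columns $\mathbf X_J$. The least squares formulas give

$$(\mathbf u_j^O-\mathbf u_j^*)_J=-(\mathbf X_J^\top\mathbf X_J)^{-1}\mathbf X_J^\top\boldsymbol\epsilon,\qquad(\widehat\Sigma\mathbf u_j^O)_i=\tfrac1n\mathbf X_{*i}^\top(I-P)\boldsymbol\epsilon\quad(i\notin S_j).$$

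These $d-1$ variables are conditionally centered Gaussian with variance at most $4\kappa^2/n$. Each exceeds $5\kappa\eta$ in magnitude with probability at most $2d^{-3}$. After removing an event of probability at most $2/d$ from $\mathcal E$, they are all at most $5\kappa\eta\le\lambda/2$ in magnitude, for every $j$.

On the remaining event, the coordinates of $\mathbf u_j^O$ in $J$ have magnitude at least $\nu$ and the same signs as those of $\mathbf u_j^*$. Also $(\widehat\Sigma\mathbf u_j^O)_J=0$ by the normal equations. So Lemma A.2(b) applies to $\mathbf u_j^O$ with $r=0$, and $\widehat{\mathbf u}_j=\mathbf u_j^O$. Thus $\widehat\Theta^1=\widehat\Theta^1_O$, and this matrix has the sign pattern of $\Theta^*$. Every clipped minimizer inherits that sign pattern.

It remains to produce a clipped minimizer. Minimize $\|\Theta-\widehat\Theta^1\|_1$ over all symmetric matrices. Then move each $\Theta_{ij}$ to the nearest point of the interval between $\widehat\Theta^1_{ij}$ and $\widehat\Theta^1_{ji}$. This preserves symmetry and does not increase the objective. Since $R=0$, the result satisfies $|\Theta-\Theta^*|\le|E|+|E|^\top$. Condition (4.2) gives $(s-1)B\eta\le M$. By Lemma A.3 and (A.9),

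$$\|\Theta-\Theta^*\|_2\le2\rho\le Cs\eta\le C(M/B+1/A)<1/\kappa$$

for large $A$ and $B$. So $\Theta$ is positive definite and solves (3.3). ∎

## B COUNTEREXAMPLES TO THE PRINTED STATEMENTS

We use MCP with $b=256$, any sufficiently large fixed $A$, and $n=d\to\infty$. In each example $\kappa$ and $M$ are bounded, and $\zeta_-\le\mu/128$ for large $d$. The conclusions hold with probability tending to one.

**Example B.1 (The threshold).** Let $d=s2^{s^2}$ with $s\to\infty$. Take $\Theta^*$ block diagonal with $s\times s$ blocks whose off-diagonal entries equal $\lambda/4$. The diagonal entries are $1$, except in the last block, where they are $1/(8b)$.

Then $\nu/\lambda_{\max}(\Sigma^*)\le\lambda/8$. So the printed magnitude condition holds for large $d$, and the printed $s_2$ is zero. Both printed theorems assert an error of $O(\eta)$.

For $j$ outside the last block and $i\ne j$, direct inversion gives $|\Sigma^*_{ij}|\le\lambda/3$. By (A.5) with $t=\log d$, we get $|\widehat\Sigma_{ij}|\le\lambda/2$. Lemma A.2(b) with $\mathbf u=\mathbf e_j$ then gives $\widehat{\mathbf u}_j=\mathbf e_j$.

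In the last block $m_j=0$, so (A.4) and (A.8) bound the $\ell_1$ column errors by $C\sqrt s\,\eta$. Compare $\widehat\Theta$ with the block diagonal matrix that equals $\Theta^*$ on the last block and $\widehat\Theta^1$ on the others. This gives $\|\widehat\Theta-\widehat\Theta^1\|_1\le C\sqrt s\,\eta$. The first column now shows that

$$\|\widehat\Theta-\Theta^*\|_2\ge\sqrt{s-1}\,\lambda/4-C\sqrt s\,\eta\ge\sqrt s\,\lambda/8,$$

which is not $O(\eta)$.

**Example B.2 (The margin).** Take $d/2$ blocks of size two, with unit diagonal and off-diagonal entry $\nu+c/\sqrt n$, for any constant $c>0$. This satisfies the corrected threshold with the printed margin.

The oracle coefficient in the first column of a block has an asymptotically $N(0,1/n)$ error. It therefore lies in $(0,\nu)$ with probability bounded away from zero. The blocks are independent, so this happens in some block. There $g'\ne0$ while the least squares gradient vanishes, so $\widehat{\mathbf u}_j\ne\mathbf u_j^O$ for some $j$.

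For every $j$ and $i\notin S_j$, Lemma A.2 and (A.4) bound the $i$th coordinates of both $\widehat{\mathbf u}_j$ and $\widehat\Sigma\widehat{\mathbf u}_j$ by $C\eta$. If the former were nonzero, stationarity would give $\lambda\le C\eta$, which is false for large $A$. So $\widehat{\mathbf u}_j$ is supported on $S_j$, and $Q(\widehat{\mathbf u}_j)>Q(\mathbf u_j^O)$ whenever the two vectors differ. Thus every nonzero column of $\widehat\Theta^1-\widehat\Theta^1_O$ has a nonzero diagonal entry.

The blocks of $\widehat\Theta^1_O$ are inverses of sample covariance blocks, so $\widehat\Theta_O=\widehat\Theta^1_O$. Moving its diagonal slightly toward that of $\widehat\Theta^1$ strictly decreases the objective in (3.3). Hence $\widehat\Theta\ne\widehat\Theta_O$ for every minimizer.

**Example B.3 (Ties).** Let $\Theta^*$ have unit diagonal, entries $1/4$ on the edges $\{1,2\}$ and $\{2,3\}$, and no other edges. Theorem 4.4 applies. If $K$ is the inverse of the leading $3\times3$ block of $\widehat\Sigma$, then

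$$\widehat\Theta^1_{12}-\widehat\Theta^1_{21}=K_{13}K_{23}/K_{33},$$

which is almost surely nonzero. So the optimal value in (3.3) is positive. A clipped minimizer agrees with $\widehat\Theta^1$ in columns 4 and 5. Adding a sufficiently small nonzero number at positions $(4,5)$ and $(5,4)$ gives another minimizer, whose support differs from that of $\Theta^*$.
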